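\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Double eigenvalues of rational Toeplitz matrices]{Double eigenvalues of rational Toeplitz matrices with a complex parameter:\\ limit distribution and rigidity}
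\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Kac--Murdock--Szeg\H{o} matrix $[\rho^{|j-k|}]_{j,k=1}^n$ has a repeated eigenvalue for only $O(n)$ complex values of $\rho$. We determine what happens for Toeplitz matrices $T_n(\rho)$ formally generated by a symbol that is rational in $z$ and $\rho$. We assume that the two triangular parts of the symbol are nonconstant and have no common pole, and that the symbol is not a function of $z^g$ with $g\ge2$. Outside a fixed finite set of parameters, the isolated pairs $(\lambda,\rho)$ for which $\lambda$ is a repeated eigenvalue of $T_n(\rho)$ number $\kappa n^2+o(n^2)$, counting multiplicities, where $\kappa$ is rational. Divided by $n^2$, their counting measures converge to an explicit Monge--Amp\`ere measure carried by the junctions of the limiting spectra. Near a nondegenerate triple junction, the pairs form a slightly deformed lattice and give $2\times2$ Jordan blocks. The constant $\kappa$ vanishes, and the count is then $O(n)$, exactly when the symbol is a quotient of two trinomials with the same exponents, or comes from one fixed symbol by a scaling of $z$ and a M\"obius transformation of its values. Among complex-symmetric families, this leaves only the M\"obius functions of a fixed symbol, such as the Kac--Murdock--Szeg\H{o} family.
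\end{abstract}

\maketitle

\section{Introduction}

This paper takes up a question suggested by the work of Fikioris \cite{Fik2018,Fik2020} and of Fikioris and Mavrogordatos \cite{FM} on the Kac--Murdock--Szeg\H{o} matrix $K_n(\rho)=[\rho^{|j-k|}]_{j,k=1}^n$. The question is where, and how often, the eigenvalues of a Toeplitz matrix
\begin{equation}\label{eq:T}
T_n(\rho)=\left[t_{j-k}(\rho)\right]_{j,k=1}^n=
\begin{bmatrix}
t_0&t_{-1}&\cdots&t_{1-n}\\
t_1&t_0&\cdots&t_{2-n}\\
\vdots&\vdots&\ddots&\vdots\\
t_{n-1}&t_{n-2}&\cdots&t_0
\end{bmatrix}
\end{equation}
coalesce as the parameter $\rho$ moves through the complex plane. We consider the following families.

\begin{definition}\label{def:adm}
Suppose that the formal series
\[
f_+(z)=\sum_{k\ge0}t_k(\rho)z^k,\qquad f_-(z)=\sum_{k\ge1}t_{-k}(\rho)z^{-k}
\]
are the expansions, at $0$ and $\infty$ respectively, of rational functions of $z$ with coefficients in $\C(\rho)$. Let $p$ and $q$ be their degrees in $z$, and call $f=f_++f_-$ the \emph{symbol}. The family $T_n(\rho)$ is \emph{admissible} if $p,q\ge1$, if $f_+$ and $f_-$ have no common pole for generic $\rho$, and if $f$ is not a rational function of $z^g$ for any $g\ge2$. We put $d=p+q$.
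\end{definition}

The two series need not converge on a common circle, so the entries may grow exponentially. A banded family with nonzero diagonals on both sides of the main one is admissible when the indices of its nonzero diagonals have greatest common divisor $1$; otherwise the matrix splits into smaller Toeplitz blocks. The family $K_n(\rho)$ is admissible, with $p=q=1$ and
\begin{equation}\label{eq:kms}
f(z)=\frac{1-\rho^2}{1+\rho^2-\rho(z+z^{-1})}.
\end{equation}

\begin{definition}\label{def:double}
Let $D_n(\lambda,\rho)=\det(T_n(\rho)-\lambda I)$, and let $E\subset\C$ be a finite set containing the poles of all the $t_k$. A \emph{double point} of $T_n$ is an isolated solution $(\lambda,\rho)\in\C\times(\C\setminus E)$ of
\begin{equation}\label{eq:sys}
D_n=\partial_\lambda D_n=0.
\end{equation}
Double points are counted with their multiplicities as solutions of \eqref{eq:sys}. Their number is $N_n$, and $\sigma_n$ is their counting measure divided by $n^2$.
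\end{definition}

If the discriminant of $D_n$ with respect to $\lambda$ is not identically zero, $N_n$ is the number of its zeros outside $E$. The set $E$ is chosen in Section~\ref{sec:upper} and does not depend on $n$. Some such set is needed: $K_n(0)$ is the identity, and the discriminant vanishes there to order at least $n(n-1)$. Away from the trivial values, the answer for $K_n(\rho)$ is known.

\begin{proposition}[{\cite[Theorem 4.5]{Fik2018}, \cite[Theorem 3.1]{FM}}]\label{prop:kms}
For $\rho\notin\{-1,0,1\}$, every repeated eigenvalue of $K_n(\rho)$ is double and equal to $-n$. Such an eigenvalue occurs for fewer than $2n$ values of $\rho$.
\end{proposition}

This is surprising, since there are about $n^2/2$ pairs of eigenvalues. The linear growth was also observed experimentally in \cite{CGRS}, where it keeps the computation of parametric Jordan forms cheap. Our goal is to find the law that holds for all admissible families, and to identify the families that behave like $K_n(\rho)$.

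Theorem~\ref{th:main} shows that, for every admissible family, $N_n/n^2$ tends to a rational number $\kappa$ and $\sigma_n$ tends to an explicit measure $\sigma$ of mass $\kappa$. This measure lives where at least three roots of $f(z)=\lambda$ share the critical modulus. Theorem~\ref{th:lattice} locates the individual double points near a nondegenerate triple junction. Theorem~\ref{th:rigid} lists the families with $\kappa=0$. For those $N_n=O(n)$, and for all others $\kappa\ge1/d!$. The behavior in Proposition~\ref{prop:kms} is therefore very unstable. For example, adding any constant $\varepsilon\ne0,\pm2i$ to the first subdiagonal of $K_n(\rho)$ produces $(2+o(1))n^2$ double points.

For a fixed symbol, the limiting spectrum and its density were found by Schmidt and Spitzer \cite{SS} and Hirschman \cite{Hir} in the banded case, and by Day \cite{Day,Day2} in the rational case; see also \cite{DK,DD}. These results concern one equation in one unknown, and they do not detect the coincidence of two among $n$ eigenvalues. Alexandersson and Shapiro \cite{AS} study a different system in several unknowns, given by the maximal minors of a rectangular Toeplitz matrix. For random matrix pencils, Shapiro \cite{Sh} studies level crossings through the logarithmic energy of the spectrum; Section~\ref{sec:energy} gives a deterministic counterpart. We know of no earlier limit theorem for the double eigenvalues of general Toeplitz families.

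The proof combines an upper bound from intersection theory with a local lower bound of the same total mass. The lower bound is related to the theorems of Gelfond and Kazarnovskii on the mean number of zeros of exponential sums \cite{Kaz,Kho}. Our coefficients are not in general position, so we give a direct argument, with a test function in the spirit of Oka's inequality \cite{FS}. Monge--Amp\`ere measures of maxima were computed, in the transversal case, by Bedford and Ma'u \cite{BM}. The classification resembles McMullen's theorem on stable algebraic families of rational maps \cite{McM}, with the trinomial symbols in the role of the Latt\`es maps.

\section{Preliminaries}\label{sec:prelim}

From now on, the family is admissible. Let $B_1$ and $B_2$ be the denominators of $f_+$ and $f_-$, normalized so that $B_1(0)=1$ and $B_2$ is monic. Then $\deg B_1\le p$ and $\deg B_2=q$. We have $f=A/B$ in lowest terms, with $B=B_1B_2$, and
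\begin{equation}\label{eq:P}
P(z)=A(z)-\lambda B(z)=c\prod_{i=1}^d(z-z_i).
\end{equation}
The polynomial $P$ is irreducible over $\C(\lambda,\rho)$, since it is linear in $\lambda$ and $A,B$ are coprime. Let $\LL$ be its splitting field and $m=[\LL:\C(\lambda,\rho)]$, so that $m$ divides $d!$. Each $z_i$ is transcendental over $\C(\rho)$. Hence the $z_i$ are distinct, and none is a zero of $zB(z)$.

The first lemma is Day's determinant formula. In it, $M$ runs over the $p$-element subsets of $\{1,\dots,d\}$.

\begin{lemma}[\cite{Day}]\label{lem:day}
We have $D_n=\sum_M C_Mw_M^n$, where
\begin{equation}\label{eq:day}
w_M=(-1)^pc\prod_{i\in M}z_i,\qquad
C_M=\frac{\prod_{i\in M}B_2(z_i)\prod_{j\notin M}B_1(z_j)}
{\prod_{B_2(a)=0}B_1(a)\,\prod_{i\in M,\,j\notin M}(z_i-z_j)}\ne0.
\end{equation}
\end{lemma}

Day assumes that a circle separates the zeros of $B_2$ from those of $B_1$. For fixed $n,p,q$, both sides are rational in $c$, the $z_i$, and the coefficients of $B_1$ and $B_2$, so the identity holds without that assumption.

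The next lemma is where the last condition in Definition~\ref{def:adm} enters.

\begin{lemma}\label{lem:roots}
(i) If $i\ne j$, then $\partial_\lambda(z_i/z_j)\ne0$ in $\LL$.\\
(ii) If $z_i^{a+b}/(z_j^az_k^b)\in\C$ for some positive integers $a,b$, then $i=j=k$.
\end{lemma}

\begin{proof}
(i) Otherwise $\gamma=z_i/z_j\ne1$ is algebraic over $\C(\rho)$. Since $f(\gamma z_j)=f(z_j)$ and $z_j$ is transcendental over $\C(\rho)$, we have $f(\gamma z)=f(z)$ identically. Then $\gamma$ is a root of unity of some order $g\ge2$, and $f$ is a function of $z^g$. This is excluded.

(ii) Regard $\LL$ as a function field of one variable over $\C(\rho)$, and let $v$ run over its normalized discrete valuations. The Galois group permutes these valuations and acts transitively on the roots. So the finitely supported vectors $(v(z_i))_v$, $1\le i\le d$, all have the same Euclidean length. The hypothesis makes the vector of $z_i$ a proper convex combination of those of $z_j$ and $z_k$. By strict convexity, the three vectors coincide. Thus $z_i/z_j$ and $z_i/z_k$ are algebraic over $\C(\rho)$, and (i) applies.
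\end{proof}

Choose an algebraic curve in $\C^2$ on whose complement $\Omega$ the following hold. The coefficients of $f_\pm$ are regular; the roots $z_i$ are distinct; and the locally defined functions $z_i$, $w_M$, $C_M$, and $\partial_\lambda(z_i/z_j)$ for $i\ne j$ are holomorphic and nowhere zero. We may enlarge the curve when convenient. On $\Omega$, let $R_1\le\dots\le R_d$ be the moduli of the roots, and put
\begin{equation}\label{eq:G}
G=\max_M\log|w_M|=\log\left(|c|R_{q+1}\cdots R_d\right),\qquad \sigma=(dd^cG)^2,
\end{equation}
where $dd^c=\frac{i}{\pi}\partial\bar\partial$. The function $G$ is plurisubharmonic and locally Lipschitz. We extend the measure $\sigma$ by zero to $\C^2$.

For fixed $\rho$, the equation $R_q=R_{q+1}$ describes the limiting spectrum of Schmidt--Spitzer and Day. We call a point of $\Omega$ a \emph{junction} if $R_q=R_{q+1}$ and at least three roots have this modulus.

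We use the following standard facts; see \cite{BT} and \cite[Chapter III]{Dem}.

\begin{lemma}\label{lem:BT}
For a continuous plurisubharmonic function $u$ of two variables, $(dd^cu)^2$ is a positive measure that gives no mass to complex curves. It is unchanged when a pluriharmonic function is added to $u$, and it is weakly continuous under locally uniform convergence of $u$. Its mass on a ball is at most an absolute constant times the squared oscillation of $u$ on the concentric ball of twice the radius.
\end{lemma}

In particular, $\sigma$ does not depend on the choice of $\Omega$.

Write $\zeta=x+iy$ for points of $\C^2$, and $\langle\cdot,\cdot\rangle$ for the bilinear scalar product. For a smooth convex $u(y)$ we have $(dd^cu)^2=(2\pi^2)^{-1}\det(\nabla^2u)\,dx\,dy$. By approximation, a compact convex polygon $\Pi\subset\R^2$ therefore satisfies
\begin{equation}\label{eq:H}
(dd^cH_\Pi)^2=\frac{\Area\Pi}{2\pi^2}\,dx\ \text{ on }\R^2,\qquad\text{where}\quad H_\Pi(\zeta)=\max_{\omega\in\Pi}\langle\omega,y\rangle,
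\end{equation}
and this measure has no mass off $\R^2$.

\section{An upper bound for the number of double points}\label{sec:upper}

Let $X$ be a smooth projective surface with function field $\LL$ on which the two rational maps
\[
\pr=(\lambda,\rho):X\to\PP^1\times\PP^1,\qquad W=[w_M]_M:X\to\PP^{\binom dp-1}
\]
are morphisms. Such a surface exists by resolution of singularities and of indeterminacies. Put $L=-\min_M\dv(w_M)$, the minimum being taken coefficientwise. The divisors $\dv(w_M)+L$ are effective and have no common point, and $L$ is the pullback of the hyperplane class under $W$. Define
\begin{equation}\label{eq:kappa}
\kappa=\frac{L\cdot L}{m}.
\end{equation}
Then $d!\,\kappa$ is a non-negative integer, which is positive iff $W(X)$ has dimension $2$.

Only finitely many fibers of $\pr$ have positive dimension. We take for $E$ any finite set that contains the poles of the coefficients of $f_\pm$ and the finite $\rho$-coordinates of those fibers. We also shrink $\Omega$ so that it avoids the lines $\rho\in E$ and $\pr$ is a covering map over it.

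\begin{proposition}\label{prop:upper}
We have $\sigma(\C^2)=\kappa$ and $N_n\le\kappa n^2+O(n)$.
\end{proposition}

\begin{proof}
If $e$ is a local equation of $L$, then $u=\log\max_M|ew_M|$ is continuous and plurisubharmonic. These functions are uniform limits of the smooth functions $(2k)^{-1}\log\sum_M|ew_M|^{2k}$, which define metrics on the line bundle of $L$. Hence the measures $(dd^cu)^2$ glue to a measure of mass $L\cdot L$ on $X$. This measure gives no mass to curves, and over $\Omega$ it is the pullback of $\sigma$. Therefore $m\,\sigma(\Omega)=L\cdot L$.

Next, choose an ample effective divisor $L_0$ that dominates the polar divisors of all the functions $C_M$, $\partial_\lambda C_M$, and $C_M\partial_\lambda w_M/w_M$. By Lemma~\ref{lem:day}, the divisors
\[
\dv(D_n)+nL+L_0,\qquad \dv(\partial_\lambda D_n)+nL+L_0
\]
are effective. Write them as $V_0+V$ and $V_0+V'$, where $V_0,V,V'$ are effective and $V,V'$ have no common component. Since $V$ and $V'$ are linearly equivalent, $V$ meets every curve non-negatively. So does $nL+L_0$. Consequently
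\begin{equation}\label{eq:bezout}
V\cdot V'=V\cdot V\le V\cdot(nL+L_0)\le(nL+L_0)^2=m\kappa n^2+O(n).
\end{equation}

Consider a double point of multiplicity $k$. Over a neighborhood of it, $\pr$ is finite of degree $m$, and hence flat. Near the fiber, the pullbacks of $D_n$ and $\partial_\lambda D_n$ are holomorphic and have no common curve of zeros. As $V-V'=\dv(D_n/\partial_\lambda D_n)$, their divisors there are $V$ and $V'$. The local intersection numbers of $V$ and $V'$ over the double point thus add up to $mk$. Hence $mN_n\le V\cdot V'$, and \eqref{eq:bezout} completes the proof.
\end{proof}

\section{Double zeros of exponential sums}\label{sec:exp}

At the scale $1/n$, the determinant $D_n$ looks like an exponential sum in two variables. This section bounds from below the density of the common zeros of such a sum and one of its derivatives. Sums over zeros always extend over the isolated zeros, with multiplicities.

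\begin{lemma}\label{lem:oka}
Let $H=H_\Pi$ be as in \eqref{eq:H}. For $\ell=1,2,\dots$, let $\Phi_\ell:\C^2\to\C^2$ be entire, and put $v_\ell=\ell^{-1}\log\|\Phi_\ell\|$. Suppose that $v_\ell\le H+o(1)$ uniformly on compact subsets of $\C^2$, and that $v_\ell\to H$ uniformly on compact subsets of $\C^2\setminus\R^2$. Then, for every non-negative $\chi\in C_c^\infty(\C^2)$,
\[
\liminf_{\ell\to\infty}\frac1{\ell^2}\sum_{\Phi_\ell(\zeta)=0}\chi(\zeta)\ge\frac{\Area\Pi}{2\pi^2}\int_{\R^2}\chi\,dx.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be supported in $|\zeta|<R$, and put $\beta=dd^c|y|^2=dd^c|x|^2>0$.

We first show that, for large $\ell$, the zeros in $|\zeta|<R$ are isolated. They all satisfy $|y|<1$, and there are no zeros with $|x|\le R+2$ and $|y|=1$. In the box $|x|\le R+2$, $|y|\le1$, the strictly plurisubharmonic function $|y|^2+\frac12(R^2+1-|x|^2)$ is positive for $|x|\le R$ and negative for $|x|=R+2$. On a curve of zeros that meets $|\zeta|<R$, it would have a maximum in the interior of the box. This is impossible.

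As $\delta\downarrow0$, the smooth probability measures $(dd^c\frac12\log(\|w\|^2+\delta))^2$ on $\C^2$ tend to the point mass at $0$. Near isolated zeros of $\Phi_\ell$, their pullbacks tend to the counting measure of the zeros. We can therefore choose $0<\delta_\ell\le e^{-\ell^2}$ so that $u_\ell=(2\ell)^{-1}\log(\|\Phi_\ell\|^2+\delta_\ell)$ satisfies
\begin{equation}\label{eq:reg}
\int\chi\,(dd^cu_\ell)^2=\frac1{\ell^2}\sum_{\Phi_\ell(\zeta)=0}\chi(\zeta)+o(1).
\end{equation}
The smooth plurisubharmonic functions $u_\ell$ satisfy the same two hypotheses as the $v_\ell$. In particular, the currents $dd^cu_\ell$ have locally bounded masses.

Fix $K>0$ with $dd^c\chi\le K\beta/2$, and let $0<\varepsilon<1/2$. Choose a smooth convex function $\theta$ with $\theta(s)=0$ for $s\le-\varepsilon$ and $\theta(s)=s$ for $s\ge\varepsilon$. Choose also a smooth compactly supported $\eta(y)\ge0$ that equals $1$ near $|y|\le1$. Put
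\[
\varphi=\theta\left(|y|^2+\varepsilon(R^2+1-|x|^2)\right),\qquad \psi=\chi-K\eta\varphi.
\]
Then $\varphi\ge0$ is plurisubharmonic, and $dd^c\varphi\ge\beta/2$ for $|x|<R$. Hence $\psi$ has compact support, $\psi\le\chi$, and $dd^c\psi\le0$ for $|y|\le1$. Integration by parts gives
\[
\int\psi\,(dd^cu_\ell)^2-\int\psi\,(dd^cH)^2=\int(u_\ell-H)\,dd^c(u_\ell+H)\wedge dd^c\psi.
\]
On the right, the integral over $|y|\ge1$ tends to $0$ by uniform convergence. Over $|y|<1$, we integrate a function that is at most $o(1)$ against a negative measure of bounded mass, so the result is at least $-o(1)$. Thus
\[
\liminf_{\ell\to\infty}\int\chi\,(dd^cu_\ell)^2\ge\int\psi\,(dd^cH)^2=\frac{\Area\Pi}{2\pi^2}\int_{\R^2}(\chi-K\varphi)\,dx.
\]
On $\R^2$, the function $\varphi$ is at most $\varepsilon(R^2+1)$ and vanishes for $|x|^2\ge R^2+2$. Let $\varepsilon\to0$ and use \eqref{eq:reg}.
\end{proof}

Now let $\mathcal A\subset\Z^r$ be finite, with convex hull $Q$. Let $b_\alpha\in\C$ for $\alpha\in\mathcal A$, let $\omega:\R^r\to\R^2$ be linear, and let $\xi\in\C^2$. For $\tau$ in the unit torus $\T^r$, put
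\begin{equation}\label{eq:F}
F_\tau(\zeta)=\sum_{\alpha\in\mathcal A}b_\alpha\tau^\alpha e^{-i\langle\omega\alpha,\zeta\rangle},\qquad\Pi=\omega(Q).
\end{equation}
The following \emph{edge condition} will take the place of general position.
\begin{itemize}
\item[($*$)] If $\alpha$ is a vertex of $Q$, then $b_\alpha\ne0$. If $[\alpha,\alpha']$ is an edge of $Q$, then it contains no other point of $\mathcal A$, and $\langle\omega(\alpha-\alpha'),\xi\rangle\ne0$.
\end{itemize}

\begin{proposition}\label{prop:model}
Assume $(*)$. For Haar-almost every $\tau\in\T^r$ and every non-negative $\chi\in C_c^\infty(\C^2)$,
\[
\liminf_{\ell\to\infty}\frac1{\ell^2}\sum_{F_\tau(\zeta)=\partial_\xi F_\tau(\zeta)=0}\chi(\zeta/\ell)\ge\frac{\Area\Pi}{2\pi^2}\int_{\R^2}\chi\,dx.
\]
\end{proposition}

\begin{proof}
We may assume that $\Area\Pi>0$. We apply Lemma~\ref{lem:oka} to $\Phi_\ell(\zeta)=(F_\tau,\partial_\xi F_\tau)(\ell\zeta)$. The upper bound $v_\ell\le H+O(1/\ell)$ is clear. It remains to bound $v_\ell$ from below near each point with $y=y_0\ne0$.

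Let $\Pi_0$ be the face of $\Pi$ on which $\langle\cdot,y_0\rangle$ is maximal. Let $Q_0$ be the face of $Q$ lying over it, and let $\mathcal A_0=\mathcal A\cap Q_0$. For $y$ in a conical neighborhood of $y_0$, the terms of \eqref{eq:F} with $\alpha\notin\mathcal A_0$ are $O(e^{H(\zeta)-\delta|y|})$ for some $\delta>0$. Let $F^0_\tau$ be the sum of the remaining terms. It is enough to prove that, for almost every $\tau$ and some $\delta',N>0$,
\begin{equation}\label{eq:lower}
|F^0_\tau(\zeta)|+|\partial_\xi F^0_\tau(\zeta)|\ge\delta'(1+|\zeta|)^{-N}e^{H(\zeta)}
\end{equation}
in that neighborhood. There are only finitely many faces to consider.

By $(*)$, the map $\omega$ collapses no edge of $Q$. So over each vertex of $\Pi$ lies exactly one point of $Q$, which is a vertex and has a nonzero coefficient. This proves \eqref{eq:lower} when $\Pi_0$ is a vertex.

Suppose that $\Pi_0=[\omega\alpha_0,\omega\alpha_0+e]$ is an edge, where $\alpha_0$ is a vertex of $Q$. For $\alpha\in\mathcal A_0$, write $\omega\alpha=\omega\alpha_0+s_\alpha e$. Then $0\le s_\alpha\le1$, and $s_\alpha=\langle a,\alpha-\alpha_0\rangle$ for a fixed $a\in\R^r$. We have
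\[
F^0_\tau(\zeta)=e^{-i\langle\omega\alpha_0,\zeta\rangle}g_\tau(\langle e,\zeta\rangle),\qquad g_\tau(t)=\sum_{\alpha\in\mathcal A_0}b_\alpha\tau^\alpha e^{-is_\alpha t}.
\]
Condition $(*)$, applied to an edge of $Q_0$, gives $\langle e,\xi\rangle\ne0$. So \eqref{eq:lower} follows from
\begin{equation}\label{eq:dioph}
|g_\tau(t)|+|g_\tau'(t)|\ge\delta''(1+|t|)^{-N}\max(1,e^{\im t}),\qquad t\in\C.
\end{equation}
For $|\im t|\ge K$, with $K$ large and independent of $\tau$, this holds because the single term with $s_\alpha=0$ or $s_\alpha=1$ dominates. We treat the strip $|\im t|\le K$ in three steps.

\emph{Step 1.} The Laurent polynomials
\[
U(Z)=\sum_{\alpha\in\mathcal A_0}b_\alpha Z^\alpha,\qquad U^*(Z)=\sum_{\alpha\in\mathcal A_0}s_\alpha b_\alpha Z^\alpha
\]
are coprime. Indeed, let $U_1$ be a common factor that is not a monomial. Its Newton polytope is a Minkowski summand of $Q_0$ and is not a point. The graph of $Q_0$ is connected, so there is an edge $[\alpha,\alpha']$ of $Q_0$ for which the corresponding face of the summand is not a point. Take initial forms with respect to a linear functional that exposes this edge. The initial form of $U_1$ is not a monomial. By $(*)$, that of $U^*-s_\alpha U$ is the nonzero monomial $(s_{\alpha'}-s_\alpha)b_{\alpha'}Z^{\alpha'}$. The first must divide the second, a contradiction. Hence $Y=\{U=U^*=0\}\subset(\C^*)^r$ has dimension at most $r-2$.

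\emph{Step 2.} For almost every $\tau$, the function $g_\tau$ has no multiple zero. In fact, $t$ is a multiple zero iff $\tau e^{-iat}\in Y$, the product being taken coordinatewise. The exceptional $\tau$ thus lie in a holomorphic image of $Y\times\C$. This image is contained in countably many local complex hypersurfaces of $(\C^*)^r$, and each of these meets $\T^r$ in a null set.

\emph{Step 3.} The function
\[
\mu(\tau)=\min\{|g_\tau(t)|+|g_\tau'(t)|:\ 0\le\re t\le1,\ |\im t|\le K\}
\]
is continuous and subanalytic on $\T^r$. Its zero set is null by Step 2, and so has dimension less than $r$. By the \L ojasiewicz inequality \cite{BiMi}, $\mu$ is at least a constant times a power of the distance to that set. Hence $\{\mu<\varepsilon\}$ has measure $O(\varepsilon^\gamma)$ for some $\gamma>0$. Translating $t$ by $k\in\Z$ replaces $\tau$ by $\tau e^{-iak}$, up to a constant unimodular factor in $g_\tau$, and this preserves Haar measure. By the Borel--Cantelli lemma, almost every $\tau$ satisfies $\mu(\tau e^{-iak})\ge\delta''(1+|k|)^{-2/\gamma}$ for all $k$, with some $\delta''=\delta''(\tau)>0$. This gives \eqref{eq:dioph}.
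\end{proof}

\section{Double eigenvalues and junctions of the limiting spectrum}

\subsection{The measure on the junctions}\label{sec:strata}

The functions $R_k$ are continuous and semialgebraic on $\Omega$. We can therefore partition $\Omega$ into finitely many connected real-analytic submanifolds, called strata, on each of which the set $\{k:R_k=R_{k+1}\}$ is constant \cite{BCR}. Near a point of a stratum $S$, let $\mathcal M$ be the collection of those $M$ for which $|w_M|$ is maximal at that point. Then $G=\max_{M\in\mathcal M}\log|w_M|$ nearby, and these $\log|w_M|$ agree on $S$.

If $R_q<R_{q+1}$ on $S$, then $\mathcal M$ has one element. Otherwise, let $I$ index the roots of modulus $R_q$. The members of $\mathcal M$ then consist of the indices of all the larger roots together with an arbitrary $s$-element subset of $I$, where $0<s<|I|$ is fixed.

Let $S$ have dimension $2$, and let $S'$ be its open subset of points at which the tangent plane is not a complex line. Near a point of $S'$, there are holomorphic coordinates $\zeta=x+iy$ in which $S=\R^2$. Fix $M_0\in\mathcal M$ and write $w_M/w_{M_0}=e^{-i\theta_M(\zeta)}$ for $M\in\mathcal M$. The $\theta_M$ are holomorphic, and real on $\R^2$. Define a measure on $S'$ by
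\begin{equation}\label{eq:density}
d\sigma_S=\frac{\Area\Pi_x}{2\pi^2}\,dx,\qquad\Pi_x=\conv\{\nabla\theta_M(x):M\in\mathcal M\}.
\end{equation}
It does not depend on the coordinates or on $M_0$, and it vanishes unless $S$ consists of junctions.

\begin{lemma}\label{lem:strata}
We have $\sigma\le\sum_S\sigma_S$, the sum being over the strata of dimension $2$.
\end{lemma}

\begin{proof}
Near points with $R_q<R_{q+1}$, the function $G$ is pluriharmonic and $\sigma=0$. This covers the strata of dimension $4$, because $|z_i/z_j|$ is not constant on any open set.

Let $S$ have dimension $3$, with $R_q=R_{q+1}$. For $i,j\in I$, the real parts of the functions $\log(z_i/z_j)$ vanish on $S$. Their differentials are therefore proportional along $S$, and so identically. One of these functions is a local coordinate, by the choice of $\Omega$. Hence $G-\log|w_{M_0}|$ depends on that coordinate only, and $\sigma=0$ near $S$.

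Since $G$ is locally Lipschitz, Lemma~\ref{lem:BT} shows that, locally, balls of radius $\varepsilon$ have $\sigma$-measure $O(\varepsilon^2)$. So $\sigma$ vanishes on sets of zero two-dimensional Hausdorff measure, including the strata of dimension at most $1$. If $\dim S=2$, then either $S$ is a complex curve, or $S\setminus S'$ is a proper real-analytic subset of $S$. In both cases $\sigma(S\setminus S')=0$.

Finally, at $x\in S'$,
\[
\varepsilon^{-1}\left(G-\log|w_{M_0}|\right)(x+\varepsilon\zeta)=\max_{M\in\mathcal M}\varepsilon^{-1}\im\theta_M(x+\varepsilon\zeta)\longrightarrow H_{\Pi_x}(\zeta)
\]
locally uniformly as $\varepsilon\to0$. By Lemma~\ref{lem:BT} and \eqref{eq:H}, the measure of the ball of radius $\varepsilon$ about $x$, divided by $\pi\varepsilon^2$, tends to $\Area\Pi_x/(2\pi^2)$. As this holds at every $x\in S'$, differentiation of measures gives $\sigma|_{S'}\le\sigma_S$.
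\end{proof}

\subsection{The limit distribution}

We now come to the main result. It requires no assumption on the number of roots that share a modulus, or on multiplicative relations among them. Such relations are always present in the complex-symmetric case, where the roots come in pairs $z,1/z$.

\begin{theorem}\label{th:main}
Let $T_n(\rho)$ be an admissible family, and let the finite set $E$ and the rational number $\kappa$ be as in Section~\ref{sec:upper}. Then
\[
N_n=\kappa n^2+o(n^2),\qquad N_n\le\kappa n^2+O(n),
\]
and $\int\chi\,d\sigma_n\to\int\chi\,d\sigma$ for every bounded continuous function $\chi$ on $\C^2$. Moreover,
\[
\sigma=(dd^cG)^2=\sum_S\sigma_S,
\]
so that $\sigma$ is carried by finitely many real-analytic surfaces of junctions, on which it has the density \eqref{eq:density}.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper}, the masses of the $\sigma_n$ are bounded. Let $\sigma_\infty$ be a vague limit along a subsequence, so that $\sigma_\infty(\C^2)\le\kappa$. We will show that
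\begin{equation}\label{eq:goal}
\sigma_\infty\ge\sigma_S\quad\text{for every stratum $S$ of dimension $2$.}
\end{equation}
The strata are disjoint, so this and Lemma~\ref{lem:strata} give $\sigma\le\sum\sigma_S\le\sigma_\infty$. Since $\sigma(\C^2)=\kappa$, the three measures coincide. Hence $\sigma_n\to\sigma$ vaguely, with convergence of the total masses, and the theorem follows.

To prove \eqref{eq:goal}, we may assume that $R_q=R_{q+1}$ on $S$. We work in a small coordinate ball about a point of $S'$, as in Section~\ref{sec:strata}. On this ball we may assume that $|w_M|\le e^{-\delta}|w_{M_0}|$ for $M\notin\mathcal M$, with some $\delta>0$.

\emph{Step 1: the exponents.} The group $\LL^*/\C^*$ is torsion-free. So the classes of the ratios $z_i/z_j$, $i,j\in I$, generate a free abelian group. Let $u_1,\dots,u_r$ be monomials in these ratios whose classes form a basis. Write $u_k=e^{-i\phi_k(\zeta)}$, where $\phi_k$ is real on $\R^2$. Then
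\[
w_M/w_{M_0}=\gamma_Mu^{\alpha(M)},\qquad M\in\mathcal M,
\]
with $\alpha(M)\in\Z^r$ and constants $\gamma_M$ of modulus $1$. Passing to a further subsequence, we may assume that $\gamma_M^n\to\gamma_M^\infty$ for every $M$. For real $x$, put
\[
\mathcal A=\alpha(\mathcal M),\qquad b_\alpha(x)=\sum_{\alpha(M)=\alpha}C_M(x)\gamma_M^\infty,\qquad\omega_x\alpha=\nabla\langle\alpha,\phi\rangle(x),
\]
and let $\xi(x)$ be the vector field $\partial_\lambda$ at $x$, written in the coordinates $\zeta$. Denote by $F_{x,\tau}$ the sum \eqref{eq:F} with these data. Its polygon is $\Pi_x$.

\emph{Step 2: the edge condition.} Fix $i_0\in I$, and let $e_i\in\Z^r$ be the class of $z_i/z_{i_0}$. By Lemma~\ref{lem:roots}, the $e_i$ are distinct and no three of them are collinear. Up to a translation, $\alpha(M)=\sum_{i\in M\cap I}e_i$.

Consider a linear functional on $\R^r$, and let $I'\subset I$ consist of the $i$ for which it takes its $s$th largest value at $e_i$. The maximizing $M$ contain the indices with larger values and an arbitrary subset of $I'$ of a fixed size. Either there is just one such $M$, or the differences of their exponents span the same space as the vectors $e_i-e_j$ with $i,j\in I'$.

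It follows that each vertex of $Q$ comes from exactly one $M$, and so has a nonzero coefficient. It follows also that, for an edge, $I'=\{i,j\}$ has two elements and exactly two sets $M$ contribute. For such an edge, $\langle\omega_x(\alpha-\alpha'),\xi(x)\rangle$ has the same modulus as $\partial_\lambda\log(z_i/z_j)$, which is nonzero. Thus $(*)$ holds at every $x$.

\emph{Step 3: rescaling.} Put $\tilde D_n=D_n/w_{M_0}^n$ and $\tau_n(x)=(e^{-in\phi_k(x)})_{k=1}^r$. The system \eqref{eq:sys} has the same solutions and multiplicities as $\tilde D_n=\partial_\lambda\tilde D_n=0$. By Lemma~\ref{lem:day},
\begin{equation}\label{eq:rescale}
\left(\tilde D_n,\ n^{-1}\partial_\lambda\tilde D_n\right)(x+\zeta/n)=\left(F_{x,\tau_n(x)},\ \partial_{\xi(x)}F_{x,\tau_n(x)}\right)(\zeta)+o(1),
\end{equation}
uniformly for real $x$ in compact subsets of the ball and for bounded $\zeta$.

For $0\ne\alpha\in\Z^r$, the function $u^\alpha$ is not constant. So the real-analytic function $\langle\alpha,\phi(x)\rangle$ has nonzero gradient almost everywhere, and it maps Lebesgue measure to an absolutely continuous measure. By the Riemann--Lebesgue lemma and Weyl's criterion, the image of $dx$ under $x\mapsto(x,\tau_n(x))$ converges weakly to $dx\,d\tau$ on each compact set of $x$. Here $d\tau$ is normalized Haar measure.

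\emph{Step 4: counting.} Let $\chi\ge0$ be continuous, with compact support in the ball. Fix a non-negative $\chi_0\in C_c^\infty(\C^2)$ such that $\int\chi_0(x+iy)\,dx\le1$ for all $y$, with equality at $y=0$. Put $\vartheta_\ell(\zeta)=\ell^{-2}\chi_0(\zeta/\ell)$ and
\[
\mathcal N_\ell(x,\tau)=\sum_{F_{x,\tau}(\zeta)=\partial_{\xi(x)}F_{x,\tau}(\zeta)=0}\vartheta_\ell(\zeta),\qquad
h_n(x)=\sum_{\zeta}\chi(\zeta)\,\vartheta_\ell(n(\zeta-x)),
\]
where the last sum is over the double points of $T_n$. The choice of $\chi_0$ gives
\[
\int_{\R^2}h_n\,dx\le\int\chi\,d\sigma_n.
\]

An isolated zero of a holomorphic map $\C^2\to\C^2$ persists under small perturbations, as a cluster of isolated zeros with the same total multiplicity. Hence $\mathcal N_\ell$ is lower semicontinuous. For the same reason, \eqref{eq:rescale} shows that $\liminf h_n(x_n)\ge\chi(x)\mathcal N_\ell(x,\tau)$ whenever $(x_n,\tau_n(x_n))\to(x,\tau)$ along a subsequence. By compactness, every continuous function $\Psi\le\chi\mathcal N_\ell$ satisfies
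\[
h_n(x)\ge\Psi(x,\tau_n(x))-o(1)
\]
uniformly on $\R^2\cap\operatorname{supp}\chi$. Integrate over this set, use Step 3, and take the supremum over $\Psi$. The result is
\[
\int\chi\,d\sigma_\infty\ge\iint\chi(x)\,\mathcal N_\ell(x,\tau)\,d\tau\,dx.
\]
By Step 2 and Proposition~\ref{prop:model}, for each $x$ we have $\liminf_\ell\mathcal N_\ell(x,\tau)\ge\Area\Pi_x/(2\pi^2)$ for almost every $\tau$. Fatou's lemma now gives $\int\chi\,d\sigma_\infty\ge\int\chi\,d\sigma_S$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Lattices of exceptional points}

Call a junction a \emph{nondegenerate triple junction} if exactly three roots have modulus $R_q$ and their ratios form local coordinates. Then $\mathcal M=\{M_0,M_1,M_2\}$, and we can define holomorphic coordinates by $w_{M_j}/w_{M_0}=e^{-i\zeta_j}$, $j=1,2$. Put $a_j=\partial_\lambda\log w_{M_j}$ and
\begin{equation}\label{eq:b}
b=\left(\frac{C_{M_0}(a_2-a_0)}{C_{M_1}(a_1-a_2)},\ \frac{C_{M_0}(a_0-a_1)}{C_{M_2}(a_1-a_2)}\right).
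\end{equation}
Both components are finite and nonzero by the choice of $\Omega$. We fix branches of their logarithms.

\begin{theorem}\label{th:lattice}
Every nondegenerate triple junction has a neighborhood in which, for all large $n$, the solutions of \eqref{eq:sys} are exactly those members of a family
\begin{equation}\label{eq:lattice}
\zeta_{n,\nu}=\frac{2\pi\nu}n+\frac in\log b\left(\frac{2\pi\nu}n\right)+O(n^{-2}),\qquad\nu\in\Z^2,
\end{equation}
that lie in the neighborhood. Each has multiplicity $1$. At each, $\lambda$ is an eigenvalue of algebraic multiplicity $2$ and geometric multiplicity $1$, and the two eigenvalues have a square-root branch point as functions of $\rho$.
\end{theorem}

\begin{proof}
Work on a small closed polydisc about the junction. Divide the two equations in \eqref{eq:sys} by $w_{M_0}^n$ and $nw_{M_0}^n$, respectively. With $Z_j=e^{-in\zeta_j}$, they become
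\begin{align*}
\bigl(C_{M_0}+O(\tfrac1n)\bigr)+C_{M_1}Z_1+C_{M_2}Z_2&=0,\\
\bigl(a_0C_{M_0}+O(\tfrac1n)\bigr)+\bigl(a_1C_{M_1}+O(\tfrac1n)\bigr)Z_1+\bigl(a_2C_{M_2}+O(\tfrac1n)\bigr)Z_2&=0.
\end{align*}
The errors are holomorphic, and the terms with $M\notin\mathcal M$ have been absorbed in the first brackets. Solving for $Z_1$ and $Z_2$ gives the equivalent system $(Z_1,Z_2)=b_n(\zeta)$, where $b_n=b+O(1/n)$. That is,
\[
\zeta=\frac{2\pi\nu+i\log b_n(\zeta)}n\quad\text{for some }\nu\in\Z^2.
\]
For large $n$, and $2\pi\nu/n$ in a fixed smaller polydisc, the right-hand side is a contraction with derivative $O(1/n)$. Its unique fixed point is a simple solution and satisfies \eqref{eq:lattice}. On a still smaller polydisc, all solutions arise in this way.

At a solution, the Jacobian of $(D_n,\partial_\lambda D_n)$ is $-\partial_\rho D_n\,\partial_\lambda^2D_n$. So both factors are nonzero, which gives the algebraic multiplicity and the square-root branching. Since $\partial_\rho D_n\ne0$, the adjugate of $T_n(\rho)-\lambda I$ is nonzero, and the geometric multiplicity is $1$.
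\end{proof}

\begin{corollary}\label{cor:EP}
Suppose that the junctions at which four or more roots have modulus $R_q$ form a set of real dimension at most $1$. Then all but $o(n^2)$ of the double points have multiplicity $1$ and correspond to a single $2\times2$ Jordan block. The hypothesis holds when $d=3$. It also holds for banded pencils $f=f_0+\rho f_1$ with exponents in $[-q,p]$, when $f_1$ is fixed and the coefficients of $f_0$ lie outside a proper real-algebraic set.
\end{corollary}

\begin{proof}
By \eqref{eq:density}, $\sigma$-almost every point is then a nondegenerate triple junction. Finitely many of the neighborhoods in Theorem~\ref{th:lattice} cover all but an arbitrarily small part of $\sigma$, and Theorem~\ref{th:main} gives the first claim. For the last claim, the polynomials with four nonzero roots of equal modulus form a semialgebraic set of real codimension at least $3$. The linear map $(f_0,\lambda,\rho)\mapsto z^q(f_0+\rho f_1-\lambda)$ is onto. So for generic $f_0$, the corresponding $(\lambda,\rho)$ form a set of real dimension at most $4-3=1$.
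\end{proof}

\section{Families with few double eigenvalues}

\subsection{Rigidity}

Theorem~\ref{th:main} leaves no room between linear and quadratic growth of $N_n$. We now determine which of the two occurs.

\begin{theorem}\label{th:rigid}
For an admissible family, the following are equivalent:\\
(i) $\liminf N_n/n^2<1/d!$.\\
(ii) $N_n=O(n)$.\\
(iii) At least one of the following holds:
\begin{itemize}
\item[(a)] For some $k$ with $0<k<d$, both $A$ and $B$ are linear combinations of $1,z^k,z^d$.
\item[(b)] There is a rational function $f_0$, independent of $\rho$, such that for all but finitely many $\rho$ we have $f(z)=\varphi_\rho(f_0(s_\rho z))$, with a M\"obius transformation $\varphi_\rho$ and a number $s_\rho\ne0$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main} and the integrality of $d!\,\kappa$, both (i) and (ii) are equivalent to $\kappa=0$, that is, to $\dim W(X)\le1$. Since $0<p<d$, the ratios $w_M/w_{M'}$ generate the same field as the ratios $z_i/z_j$. Hence $\dim W(X)$ is the transcendence degree of that field, which is at least $1$ by Lemma~\ref{lem:roots}.

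Let $\PP^d$ be the projective space of polynomials of degree at most $d$, on which $s\in\C^*$ acts by $z\mapsto sz$. For generic $\rho$, the polynomials $A$ and $B$ span a line $\Lambda_\rho\subset\PP^d$. Let $\mathcal S$ be the Zariski closure of the union of the lines $s\Lambda_\rho$. It is irreducible. Its generic point has the roots $z_i/s$, so $\dim\mathcal S=1+\dim W(X)$. Thus $\kappa=0$ iff $\mathcal S$ is a surface.

In case (a), $\mathcal S$ lies in a plane. In case (b), it is the closure of the $\C^*$-orbit of a single line. In both cases $\kappa=0$.

Conversely, let $\mathcal S$ be a surface. Let $\mathcal F$ be the closure of the set of lines $s\Lambda_\rho$ in the Grassmannian. It is irreducible, of dimension at most $2$.

If $\dim\mathcal F=2$, then infinitely many lines of $\mathcal F$ pass through a general point of $\mathcal S$. They all lie in the tangent plane at that point, so $\mathcal S$ is that plane. A $\C^*$-invariant plane is spanned by three monomials. These include $1$ and $z^d$, because $P(0)\ne0$ and $\deg P=d$. This is (a).

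Suppose that $\dim\mathcal F\le1$. A $\C^*$-invariant line is spanned by two monomials. For generic $\rho$, these would have to be $1$ and $z^d$, which admissibility excludes. So for all but finitely many $\rho$, the orbit of $\Lambda_\rho$ is a cofinite subset of the curve $\mathcal F$. Any two such orbits meet, and therefore coincide. Hence $\Lambda_\rho=s_\rho\Lambda_{\rho_0}$ for a fixed generic $\rho_0$. This is (b), with $f_0$ the symbol at $\rho_0$.
\end{proof}

The list becomes shorter in the two most familiar settings.

\begin{corollary}\label{cor:rigid}
Let $T_n(\rho)$ be admissible.\\
(i) If it is complex-symmetric, then $N_n=O(n)$ iff $f(z)=\varphi_\rho(f_0(z))$ for generic $\rho$, with a fixed $f_0$ and M\"obius transformations $\varphi_\rho$.\\
(ii) If it is banded, then $N_n=O(n)$ iff $f(z)=\alpha_\rho f_0(s_\rho z)+\beta_\rho$ for generic $\rho$, with a fixed $f_0$. In that case, $T_n(\rho)$ is diagonally similar to an affine function of one fixed Toeplitz matrix.\\
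(iii) If, for infinitely many $n$, all double points of $T_n$ have the same $\lambda$-coordinate (which may depend on $n$), then (a) or (b) holds.
\end{corollary}

\begin{proof}
In (i) and (ii), only necessity needs proof. In case (b), we take $f_0$ to be the symbol at a generic $\rho_0$.

(i) Here $f(1/z)=f(z)$, and the coefficients of $z^j$ and $z^{d-j}$ agree in $A$ and in $B$. In case (a), this forces $d=2k$, and admissibility gives $k=1$. Then $f$ is a M\"obius function of $z+1/z$. In case (b), the symmetry of $f$ and $f_0$ gives $f_0(s_\rho^2z)=f_0(z)$, so $s_\rho=\pm1$. Then $\Lambda_\rho$ takes at most two values. Being a rational function of $\rho$, it is constant.

(ii) Here $B=z^q$. In case (a), $f=t_{-q}z^{-q}+t_0+t_pz^p$, which has the stated form with $f_0=z^{-q}+z^p$. In case (b), evaluation at $z=0$ shows that $\varphi_\rho$ fixes $\infty$.

(iii) Pass to a subsequence along which the common values converge in $\C\cup\{\infty\}$. By Theorem~\ref{th:main}, $\sigma$ is zero or is carried by a complex line. In the latter case it is also zero, by Lemma~\ref{lem:BT}.
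\end{proof}

By \eqref{eq:kms}, the Kac--Murdock--Szeg\H{o} symbol is a M\"obius function of $z+1/z$. Corollary~\ref{cor:rigid} shows that, among admissible complex-symmetric families, either of the two properties in Proposition~\ref{prop:kms} forces a structure of this kind.

\subsection{Banded matrices and logarithmic energy}\label{sec:energy}

Consider an admissible banded family whose entries are polynomials in $\rho$ and whose outer diagonals $t_p,t_{-q}$ are nonzero constants. Then $G$ is continuous and plurisubharmonic on all of $\C^2$. For fixed $\rho$, it is the logarithmic potential $\int\log|\lambda-\lambda'|\,d\mu_\rho(\lambda')$ of the limiting eigenvalue distribution $\mu_\rho$; see \cite{Hir,DK}. Put
\[
\mathcal E(\rho)=\iint\log|\lambda-\lambda'|\,d\mu_\rho(\lambda)\,d\mu_\rho(\lambda').
\]

\begin{proposition}\label{prop:energy}
For such a family, the $\rho$-coordinates of the double points have the limit distribution $dd^c\mathcal E=(2\pi)^{-1}\Delta\mathcal E$. If $t_k=\rho$ for one $k$ with $0<k<p$, and the other diagonals are constant, then
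\[
N_n=\frac{q}{q+k}\,n^2+o(n^2).
\]
\end{proposition}

\begin{proof}
The support of $dd^cG$ is compact over each compact set of parameters. For a test function $\chi(\rho)$, integration by parts therefore gives
\[
\int\chi\,d\sigma=\int G\,dd^cG\wedge dd^c\chi=\int\mathcal E\,dd^c\chi.
\]
This proves the first claim.

For the second, let $s^{q+k}=1/\rho$. As $\rho\to\infty$, we have $f(sz)=s^{-q}\tilde f(z)$, where the coefficients of $\tilde f$ tend to those of $t_{-q}z^{-q}+z^k$. Hence
\[
\mathcal E(\rho)=\frac q{q+k}\log|\rho|+\tilde{\mathcal E},
\]
where $\tilde{\mathcal E}$ is the corresponding integral for $\tilde f$. It is bounded above, because the limiting spectra of the $\tilde f$ are uniformly bounded.

By Jensen's formula, the potential $\tilde G(\lambda)$ is the mean of $\log|\tilde f-\lambda|$ over some circle $|z|=R$. The exponential of this mean is a Mahler measure, so it is at least $2^{-d}\max(|t_{-q}|R^{-q},R^k)$. This is bounded below independently of $R$. Thus $\tilde{\mathcal E}$ is bounded, and $dd^c\mathcal E$ has total mass $q/(q+k)$.
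\end{proof}

For instance, take $f=z^{-1}+\rho z+z^2$, for which $\kappa=1/2$. At a junction, the roots are $-y_1,-y_2,-y_3$ with $|y_j|=1$ and $y_1y_2y_3=1$. By \eqref{eq:density}, the parameters $\rho$ of the double points are asymptotically distributed like $y_1+y_2+y_3$ under Haar measure. They fill a deltoid, and $\sigma$ is carried by the plane $\lambda=-\bar\rho$.

\subsection{Perturbing the Kac--Murdock--Szeg\H{o} matrix}

Our last result measures how fragile Proposition~\ref{prop:kms} is. Let $S_n$ be the matrix with ones on the first subdiagonal and zeros elsewhere.

\begin{proposition}\label{prop:pert}
Fix $\varepsilon\in\C\setminus\{0,\pm2i\}$. Outside a fixed finite set of parameters, $K_n(\rho)+\varepsilon S_n$ has $(2+o(1))n^2$ double points. All but $o(n^2)$ of them correspond to a single $2\times2$ Jordan block.
\end{proposition}

\begin{proof}
The family is admissible with $d=3$, so Corollary~\ref{cor:EP} applies, and it remains to compute $\kappa$. Let $N$ be the number of pairs $(\lambda,\rho)$ whose roots are proportional, in some order, to a given generic triple. The six orderings of the roots give $6/m$ copies of $X$. On each copy, the map $[z_1:z_2:z_3]$ differs from $W$ by a birational map of $\PP^2$, and so has degree $L\cdot L$. Hence $N=6\kappa$.

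With $u=\rho+\rho^{-1}$ and $v=\rho-\rho^{-1}$, the equation $f(z)=\lambda$ reads
\[
(\varepsilon z-\lambda)(z^2-uz+1)+vz=0.
\]
The elementary symmetric functions of its roots are $e_3=\lambda/\varepsilon$, $e_1=u+e_3$, and $e_2=1+ue_3+v/\varepsilon$. Since $u^2-v^2=4$, the pairs $(\lambda,\rho)\in\C\times\C^*$ correspond bijectively to the points of the smooth surface
\[
(e_1-e_3)^2-\varepsilon^2\left[e_2-1-(e_1-e_3)e_3\right]^2=4.
\]
Replacing $e_j$ by $s^je_j$ gives an equation of degree $12$ in $s$, with constant term $-\varepsilon^2-4\ne0$. For generic $(e_1,e_2,e_3)$, its roots are simple by generic smoothness, and they give distinct pairs $(\lambda,\rho)$. Hence $N=12$ and $\kappa=2$.
\end{proof}

\end{document}
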